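# Condition numbers on nonuniform time meshes: a regularity barrier for elementwise stabilized space-time IgA for the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time Galerkin methods for the second-order wave equation are commonly stabilized by changing the temporal mass form element by element, through a derivative penalty, a projection or a quadrature rule. For smooth splines, the Toeplitz analysis of these methods requires uniform time meshes. We show that this restriction is essential. For every degree $p$, every regularity $r\ge1$ and every symmetric elementwise mass form that is exact on constants, the condition numbers grow at least exponentially on suitable meshes that are arbitrarily close to uniform, at arbitrarily small CFL numbers. For $r=0$ we characterize the forms that avoid this instability. We then consider penalties on the $q$th derivative, with frequency $\omega$, largest step $h$, final time $T$ and $\omega h$ small. Except for one value of the penalty parameter when $q=p$, the worst stability constant is $\exp(\Theta(\omega T(\omega h)^{2q}))$, up to a factor $O(1+\omega T)$.

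## 1 Introduction

We study conforming space-time discretizations of
$$\partial_t^2U-\Delta_{\boldsymbol x}U=F\quad\text{in }\Omega\times(0,T),$$
with zero initial and Dirichlet data, using splines of degree $p\ge1$ and regularity $0\le r\le p-1$ in time. Each eigenvalue $\omega^2$ of the continuous or discrete Laplacian gives a scalar problem: find a spline $u$ with $u(0)=0$ such that
$$a(u,v):=-(u',v')+\omega^2m(u,v)=(f,v)\tag{1.1}$$
for all splines $v$ with $v(T)=0$. In the plain Galerkin method, $m$ is the inner product $(\cdot,\cdot)$ of $L^2(0,T)$, and stability requires a CFL condition, that is, a bound on $\omega h$.

Steinbach and Zank [14] removed this condition for $p=1$ by inserting an elementwise projection into $m$. Zank [15] extended the construction to continuous elements of any degree, and Ferrari, Perugia and Zampa [7] proved its stability. For splines of maximal regularity, Fraschini, Loli, Moiola and Sangalli [9] proposed
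$$m(u,v)=(u,v)-\delta\sum_jh_j^{2q}\,(u^{(q)},v^{(q)})_{L^2(I_j)}\tag{1.2}$$
with $q=p$, on a general mesh with elements $I_j$ of length $h_j$. Ferrari and Fraschini [6] determined the admissible values of $\delta$ on uniform meshes by means of Toeplitz matrices.

Bogoya, Böttcher, Ferrari, Grudsky and Serra-Capizzano [2] developed the block Toeplitz theory needed for intermediate regularity. They proposed $q=r+1$ and found the threshold $\delta=17/1680$ for $(p,r)=(3,1)$, again on uniform meshes. They name graded meshes as a goal for future work. Our purpose is to determine how much of the stability survives when uniformity is given up.

For one-step integrators, the danger of variable steps is known. Skeel [13] showed that no bound on $\omega h$ and on the step ratios makes Störmer's method stable. Piché [11] studied this parametric resonance for Runge–Kutta–Nyström methods and showed that it is absent for those derived from A-stable Runge–Kutta methods. Frank and Reich [8] treat the related spurious reflections on nonuniform spatial grids. The resonance mechanism used below comes from this literature. For one-step methods, however, a good choice of scheme removes the resonance. We prove that no elementwise choice of $m$ does so once the splines are $C^1$.

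### Main novelties

- **A barrier at regularity one.** If $r\ge1$, every symmetric elementwise mass form that is exact on constants produces exponential ill-conditioning when almost any sufficiently long and fine pattern of steps is repeated. For $r=0$ we characterize the exceptions (Theorem 4.1).
- **A single grading suffices.** For each such unstable scheme, one $C^1$ grading map, arbitrarily close to the identity, gives condition numbers that exceed a prescribed subexponential rate along a subsequence (Corollary 4.5).
- **The sharp rate for (1.2).** For small $\omega h$ we prove upper and lower bounds with the same exponent $\omega T(\omega h)^{2q}$, up to constants. The lower bound excludes one value of $\delta$ when $q=p$ (Theorems 5.2 and 5.3). On nonuniform meshes, a penalty with $q<p$ therefore requires smaller steps than no penalty at all.

Section 2 fixes the notation and collects tools. Section 3 shows that a spectral gap of a periodic mesh forces exponential ill-conditioning. Section 4 proves the barrier, Section 5 treats the penalized scheme, and Section 6 lists open problems.

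## 2 Preliminaries

### 2.1 Elementwise stabilizations

A mesh $\mathcal T$ consists of points $0=t_0<\dots<t_n=T$. We put $I_j=(t_{j-1},t_j)$, $h_j=|I_j|$ and $h=\max h_j$, and call $h/\min h_j$ the *mesh ratio*. Let $S$ be the space of $C^r$ splines of degree $p$, with B-splines $\varphi_i$ and Greville points $\tau_i$, and let $S'=\{u':u\in S\}$. We use the same notation for meshes of $\mathbb R$. Standard facts about B-splines are taken from [12].

An *element mass form* is a real symmetric bilinear form $\hat m$ on the space $\mathbb P_p$ of polynomials of degree at most $p$ such that $\hat m(1,1)=1$. Positivity is not required. Such a form defines
$$m(u,v)=\sum_jh_j\,\hat m(u_j,v_j),\qquad u_j(x)=u(t_{j-1}+h_jx).$$
This class contains the Galerkin form, the penalties (1.2) and their combinations, the projections of [14, 15], and all elementwise quadrature rules. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $p$ and $\hat m$.

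For $u\in S$ there are piecewise polynomials $f,g$, linear in $u$, such that on every element
$$h_j\hat m(u_j,v_j)=(f,v)_{I_j}+(g,v')_{I_j},\quad \|f-u\|_{I_j}\le Ch_j\|u'\|_{I_j},\quad\|g\|_{I_j}\le Ch_j\|u\|_{I_j}.\tag{2.1}$$
Indeed, take $f=\hat m(u_j,1)$ on $I_j$. The remainder is $h_j\hat m(u_j,v_j-\int_0^1v_j)$, which is a functional of $v'$ of norm at most $Ch_j\|u\|_{I_j}$. Consequently
$$|m(u,v)-(u,v)|\le Ch\|u\|_{H^1}\|v\|_{H^1}.\tag{2.2}$$

Let $\|u\|_\omega^2=\|u'\|^2+\omega^2\|u\|^2$. The *stability constant* $\Gamma=\Gamma(\mathcal T,\omega)\in(0,\infty]$ is defined by
$$\frac1\Gamma=\min_{u\in S,\ u(0)=0}\ \max_{v\in S,\ v(T)=0}\frac{|a(u,v)|}{\|u\|_\omega\|v\|_\omega}.$$
The two spaces have the same dimension, so their roles may be exchanged. Since $|m(u,v)|\le C\|u\|\|v\|$, we always have $\Gamma\ge c$. Also, $\Gamma(\ell\mathcal T,\omega/\ell)=\Gamma(\mathcal T,\omega)$ for $\ell>0$.

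Let $\mathbf K$ be the matrix of (1.1) in the B-spline basis and $\kappa(\mathbf K)$ its spectral condition number. If $n\ge2$, the mesh ratio is at most $2$ and $\omega h\le c$, then
$$c\,\Gamma\le\kappa(\mathbf K)\le C(\omega h)^{-2}\,\Gamma.\tag{2.3}$$
This follows from $\|\mathbf K\|\asymp1/h$ and $c\,\omega^2h|x|^2\le\|\sum x_i\varphi_i\|_\omega^2\le C|x|^2/h$.

### 2.2 Spline projections

Let $\Pi$ be the $L^2$ projection onto $S'$, and let $\Pi^\perp=I-\Pi$. Denote by $N_i$ the $L^2$-normalized B-splines of $S'$, and choose $s_i\in\operatorname{supp}N_i$. The next lemma is a form of the well-known locality of $\Pi$; compare [5].

**Lemma 2.1.** *There is $c_0>0$ such that, on any mesh and for any weight $\varrho>0$ with $|(\log\varrho)'|\le c_0/h$,*
$$\|\varrho\,\Pi f\|^2\le C\sum_i\varrho(s_i)^2|(f,N_i)|^2,\qquad\|\varrho\,\Pi^\perp f\|\le Ch^k\|\varrho f^{(k)}\|\quad(0\le k\le p).$$
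*On $\mathbb R$, for $\varrho f\in L^2$, the function $\Pi f$ is the unique $w\in S'$ with $\varrho w\in L^2$ and $(f-w,N_i)=0$ for all $i$.*

*Proof.* The $N_i$ form a Riesz basis and have locally supported dual functionals, with bounds depending only on $p$. Their Gram matrix is therefore banded and uniformly invertible. Conjugation by $\operatorname{diag}\varrho(s_i)$ changes it by $O(c_0)$ in norm, so it remains uniformly invertible for small $c_0$. This gives existence, uniqueness, the first estimate and the weighted boundedness of $\Pi$.

Let $\tilde f\in S'$ be the local quasi-interpolant defined by the dual functionals. It satisfies $\|\varrho(f-\tilde f)\|\le Ch^k\|\varrho f^{(k)}\|$, and $\Pi^\perp f=\Pi^\perp(f-\tilde f)$. ∎

### 2.3 The transfer matrix of one element

Given $s\in\mathbb C$ and the data $U(0)$ and $y_0$, we look for $U\in\mathbb P_p$ and $y_1$ such that
$$\int_0^1U'V'+s^2\hat m(U,V)=y_1V(1)-y_0V(0)\qquad(V\in\mathbb P_p).\tag{2.4}$$
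This is a square linear system. For $s=0$ its only solution is $U=U(0)+y_0x$, $y_1=y_0$. Hence the solution operator is a real rational function of $s^2$, regular at $0$.

For small real $\xi$, put $s=\mathrm i\xi$, and let $\Phi(\xi)$ be the real matrix that maps the *state* $(U(0),y_0/\xi)^\top$ to $(U(1),y_1/\xi)^\top$. The choice $V=1$ gives $y_1=y_0-\xi^2\hat m(U,1)$. Thus $\Phi$ is rational and
$$\Phi(\xi)=I+\xi J+O(\xi^2),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

When $r=0$, testing the homogeneous equation (1.1) with bubble functions gives (2.4) on each element, with $\xi=\omega h_j$. Testing with hat functions says that the states agree at the knots. Solutions are then propagated by the matrices $\Phi(\omega h_j)$.

We call $\hat m$ *conservative* if $\Phi(\xi)$ is a rotation for all small real $\xi$.

**Remark 2.2.** The form of [14, 15] is $\hat m(U,V)=\int_0^1PU\,PV$, where $P$ is the $L^2$ projection onto $\mathbb P_{p-1}$. It is conservative, in agreement with the energy conservation shown in [7]. Indeed, the solution of $U'=sPU$, $U(0)=1$, satisfies (2.4) with $y_0=s$ and $y_1=sU(1)$, and $|U(1)|^2-1=2\operatorname{Re}s\,\|PU\|^2$. So $(1,\mathrm i)^\top$ is an eigenvector of $\Phi(\xi)$ with a unimodular eigenvalue.

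## 3 Periodic meshes and block Toeplitz matrices

Consider a mesh of $\mathbb R$ with period $1$ and $L$ steps per period. The matrix of $a$ is then block Toeplitz with blocks of size $L(p-r)$. We assume $h\le h_*$, where $h_*>0$ depends only on $p$ and $\hat m$ and is decreased finitely many times below.

### 3.1 The first spectral gap

Let $S_\theta$ be the space of complex splines with $u(t+1)=\mathrm e^{\mathrm i\theta}u(t)$. On this space the forms are taken to be sesquilinear and are computed over one period. The form $a$ on $S_\theta$ represents the symbol of the block Toeplitz matrix.

By (2.2), $\langle u,v\rangle=(u',v')+m(u,v)$ is an inner product that differs from the $H^1$ product by $O(h)$. Let $\nu_1(\theta)\ge\nu_2(\theta)\ge\cdots$ be the eigenvalues of $m$ relative to it, and put $\lambda_k=1/\nu_k-1$ for $k\le3$. These functions are continuous and even in $\theta$, and the symbol is singular when $\omega^2=\lambda_k(\theta)$.

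On any mesh, the Schoenberg spline $\sum f(\tau_i)\varphi_i$ approximates a smooth function $f$ to order $h$ in $W^{1,\infty}$. The min–max principle and (2.2) therefore give, uniformly for $0\le\theta\le\pi$,
$$\lambda_1=\theta^2+O(h),\qquad\lambda_2=(2\pi-\theta)^2+O(h),\qquad\lambda_3=(2\pi+\theta)^2+O(h).\tag{3.1}$$
This also holds if the regularity varies from knot to knot. We write $\lambda_-=\lambda_1(\pi)$ and $\lambda_+=\lambda_2(\pi)$. Both lie in $(9,11)$.

**Lemma 3.1.** *For all $\theta$ we have $\lambda_1(\theta)\le\lambda_-\le\lambda_+\le\lambda_2(\theta)$.*

*Proof.* Let $\omega^2\in[9,11]$. Consider the splines $u$ on $\mathbb R$, with $u$ and $u'$ bounded, such that $a(u,v)=0$ for all compactly supported $v\in S$. We first show that they form a space of dimension at most two.

Take $f,g$ from (2.1). The function $u'+\omega^2\int_0^tf-\omega^2g$ is orthogonal to every compactly supported element of $S'$ with integral zero. Subtracting a suitable constant $b$, which depends linearly on $u$, makes it orthogonal to all $N_i$. With $y=b-\omega^2\int_0^tf$, we obtain
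$$u'=\Pi(y+\omega^2g),\qquad y'=-\omega^2f.$$
Put $\varrho=\mathrm e^{-|t|}$ and $N=\|\varrho u\|+\|\varrho u'\|$. By Lemma 2.1 and (2.1),
$$\|\varrho(u'-y)\|+\|\varrho(y'+\omega^2u)\|\le ChN.$$
Suppose that $u(0)=b=0$. Duhamel's formula for the harmonic oscillator and Young's inequality give $\|\varrho u\|+\|\varrho y\|\le ChN$. Hence $N\le ChN$, so $u=0$. The map $u\mapsto(u(0),b)$ is thus injective.

Now assume that $\lambda_1(\theta_0)>\lambda_-$ for some $\theta_0\in(0,\pi)$, and choose $\omega^2$ strictly between these numbers. By (3.1), $\omega^2\in[9,11]$, and $\lambda_1$ takes this value both in $(0,\theta_0)$ and in $(\theta_0,\pi)$. The eigenfunctions and their conjugates are four bounded solutions with distinct multipliers $\mathrm e^{\mathrm i\theta}$. They are linearly independent, a contradiction. The argument for $\lambda_2$ is the same. ∎

### 3.2 Exponential growth inside the gap

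Inside the gap, the symbol is nonsingular on the unit circle. This is the setting of [2, Theorem 3.1]. We need a quantitative statement that allows an arbitrary mesh outside the periodic part. Its proof uses exponential weights in the manner of Combes and Thomas [4].

**Proposition 3.2.** *Suppose the periodic mesh has ratio at most $Q$, and let $\omega^2\in(\lambda_-,\lambda_+)$ have distance $d$ from $\{\lambda_-,\lambda_+\}$. Every finite mesh $\mathcal T$ containing $M$ consecutive periods satisfies*
$$\Gamma(\mathcal T,\omega)\ge c\,\mathrm e^{cdM},$$
*where $c>0$ depends only on $p$, $\hat m$ and $Q$.*

*Proof.* In this proof, constants may depend on $Q$. We may assume $M\ge6$, and we translate the finite mesh so that its periodic part is $[0,M]$. The norm $\|\cdot\|_\omega$ is equivalent to the $H^1$ norm.

The eigenvalues of $a$ on $S_\theta$ relative to $\langle\cdot,\cdot\rangle$ are $(1+\omega^2)\nu_k(\theta)-1$. By Lemma 3.1 and (3.1), their moduli are at least $cd$. Taking Fourier series of the coefficient blocks, we obtain on the infinite mesh
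$$\sup_{v\in S\cap H^1(\mathbb R)}\frac{|a(w,v)|}{\|v\|_{H^1}}\ge cd\,\|w\|_{H^1}\qquad(w\in S\cap H^1(\mathbb R)).\tag{3.2}$$

Let $\psi$ be a Lipschitz function that is constant on $(-\infty,1]$ and on $[M-1,\infty)$. For $u=\sum x_i\varphi_i$, put $\psi\circ u=\sum\psi(\tau_i)x_i\varphi_i$. For an element $I$, let $\psi_I$ be the value of $\psi$ at its midpoint. Let $D_I$ be the Lipschitz constant of $\psi$ on the union of the B-spline supports containing $I$. Local stability of the basis and the inverse inequality give
$$\|\psi\circ u-\psi_Iu\|_{H^1(I)}\le CD_I\|u\|_{L^2(I)}.\tag{3.3}$$
Outside the periodic part both sides vanish. Since $a$ is a sum over elements,
$$|a(\psi\circ u,v)-a(u,\psi\circ v)|\le C\sum_ID_I\|u\|_{H^1(I)}\|v\|_{H^1(I)}.\tag{3.4}$$

By counting dimensions, there is a spline $u$ on the finite mesh with $\|u\|_{H^1}=1$ and $a(u,v)=0$ for all $v\in S$ that vanish at the right endpoint. No initial condition is imposed on $u$. For $0<\gamma\le1$, take
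$$\psi(t)=\exp\big(\gamma\operatorname{dist}(t,\mathbb R\setminus(1,M-1))\big)-1,\qquad N^2=\sum_I\psi_I^2\|u\|_{H^1(I)}^2.$$
Then $D_I\le C\gamma(1+\psi_I)$. The function $\psi\circ u$ is also a spline on the infinite mesh, and $a(u,\psi\circ v)=0$ for every spline $v$ on that mesh. So (3.2)–(3.4) imply
$$cd\,\big(N-C\gamma(N+1)\big)\le C\gamma(N+1).$$
If $\gamma$ is a sufficiently small multiple of $d$, this yields $N\le1$. Consequently
$$\|u\|_{H^1(M/2-2,\,M/2+2)}\le C\mathrm e^{-\gamma M/2}.$$

Let $\chi$ increase linearly from $0$ to $1$ on $[M/2-1,M/2+1]$ and be constant on either side. Then $u_+=\chi\circ u$ vanishes at the left endpoint, and $u_-=(1-\chi)\circ u$ vanishes at the right endpoint. By (3.4) and the symmetry of $a$,
$$|a(u_+,v)|\le C\mathrm e^{-\gamma M/2}\|v\|_{H^1},\qquad|a(w,u_-)|\le C\mathrm e^{-\gamma M/2}\|w\|_{H^1}$$
for all test functions $v$ and all trial functions $w$. Since $u_++u_-=u$, one of $u_\pm$ has norm at least $1/2$. In either case $\Gamma\ge c\,\mathrm e^{\gamma M/2}$. ∎

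## 4 The regularity barrier

Let $\mathcal H_L$ be the convex set of patterns $(h_1,\dots,h_L)$ with $0<h_j<h_*$ and $\sum h_j=1$. Fix an integer $L_1>\max(2,1/h_*)$ and put $L_0=p(L_1+2)$.

**Theorem 4.1.** *Let $\hat m$ be an element mass form.*

*(a) Suppose that $r\ge1$, or that $r=0$ and $\hat m$ is not conservative. Let $L\ge L_0$. For every pattern in $\mathcal H_L$ outside a relatively closed set of measure zero, there are an open interval $\mathcal I\subset(3,4)$ and numbers $c,\alpha>0$, depending on the pattern, with the following property. If $\mathcal T$ contains $M$ consecutive copies of $(\ell h_1,\dots,\ell h_L)$ and $\omega\ell\in\mathcal I$, then*
$$\Gamma(\mathcal T,\omega)\ge c\,\mathrm e^{\alpha M}.$$

*(b) If $r=0$ and $\hat m$ is conservative, then $\Gamma(\mathcal T,\omega)\le C(1+\omega T)$ on every mesh with $\omega h\le c$.*

In (a), the pattern can be chosen arbitrarily close to the uniform one. If the whole mesh consists of its copies, then $\omega h\le8/L$, and for large $L$ the estimate (2.3) gives $\kappa(\mathbf K)\ge c\,\mathrm e^{\alpha n/L}$. Thus no CFL condition restores stability, even in combination with a bound $1+\varepsilon$ on the mesh ratio.

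The proof of (a) uses analytic continuation in the steps. It takes us from nearly uniform meshes to degenerate ones, where single elements can be examined.

On the antiperiodic space $S_\pi$ we use real functions and the norm $\|u'\|$. Differentiation is a bijection from $S_\pi$ onto the antiperiodic elements of $S'$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $m$ relative to $(u',v')$. Then
$$\sigma_1=1/\lambda_-,\qquad\sigma_2=1/\lambda_+,\qquad-C\le\sigma_k\le1/80\quad(k\ge3).\tag{4.1}$$
By the Cox–de Boor recursion, the matrices of both forms are rational functions of the steps, without poles in $\mathcal H_L$. The pair $\sigma_1,\sigma_2$ is separated from the other eigenvalues, so its Riesz projection is analytic. Hence $\sigma_1+\sigma_2$ and $(\sigma_1-\sigma_2)^2$ are real analytic on $\mathcal H_L$.

We examine the consequences of the hypothesis

**(H)** for some $L\ge L_0$, we have $\sigma_1=\sigma_2$ throughout $\mathcal H_L$.

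### 4.1 Merging knots

A *mixed space* is an antiperiodic spline space on a mesh of period $1$ with at most $L_1+2$ steps per period, all smaller than $h_*$. Each knot has regularity $0$ or $r$, and at least one has regularity $0$.

**Lemma 4.2.** *Under (H), $\sigma_1=\sigma_2$ for every mixed space.*

*Proof.* Replace each knot of regularity $0$ by a cluster of at least $p$ knots of regularity $r$, all within distance $\eta$ of it. Since $L\ge L_0$, we can arrange that there are exactly $L$ knots per period and that the new pattern belongs to $\mathcal H_L$. It suffices to show that its first two eigenvalues $\sigma_k^\eta$ tend to $\sigma_k$ as $\eta\to0$.

Any $H^1$-bounded family $u^\eta$ in the new spaces has a subsequence converging uniformly and weakly in $H^1$. The polynomial pieces on the elements that do not shrink converge, so the limit $u$ belongs to the mixed space. For two such families we have $m^\eta(u^\eta,v^\eta)\to m(u,v)$, because the shrinking elements contribute $O(\eta)$.

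Apply this to the first two orthonormal eigenfunctions. Their limits are independent, since $m$ is positive definite on their coefficient space. The norm of a linear combination cannot increase in the limit. The min–max principle gives $\limsup\sigma_k^\eta\le\sigma_k$ for $k=1,2$.

Conversely, keep $p$ knots of each cluster as simple knots. This defines a subspace of the new space. By the continuous dependence of B-splines on their knots, the B-splines of its derivative space converge in $L^2$ to those of the derivative of the mixed space. So every element of the mixed space is a strong $H^1$ limit, and $\liminf\sigma_k^\eta\ge\sigma_k$. ∎

### 4.2 Closed gaps force a conservative form

**Lemma 4.3.** *Under (H), $\hat m$ is conservative.*

*Proof.* Apply Lemma 4.2 to the continuous splines on a pattern $\mathbf h\in\mathcal H_{L_1}$. There is a double antiperiodic eigenvalue $\omega(\mathbf h)^2$, which is analytic in $\mathbf h$. By Section 2.3, the product
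$$\Psi(\xi_1,\dots,\xi_{L_1})=\Phi(\xi_{L_1})\cdots\Phi(\xi_1)$$
equals $-I$ on the hypersurface $\{\omega(\mathbf h)\mathbf h:\mathbf h\in\mathcal H_{L_1}\}$.

At a point of this hypersurface with normal $(n_j)$, we therefore have $\partial_j\Psi=n_jA$ for one matrix $A$. Since $h_*$ is small, $\Phi$ is invertible and $\Phi'\ne0$. Hence all $n_j$ are nonzero. As $L_1\ge3$, the pair $(\xi_1,\xi_2)$ ranges over an open set.

On that set, $\Phi(\xi_2)\Phi'(\xi_1)$ and $\Phi'(\xi_2)\Phi(\xi_1)$ are linearly dependent. By rationality, they are dependent for all small $\xi_1,\xi_2$. Taking $\xi_2=0$ gives $\Phi'(\xi)=k(\xi)J\Phi(\xi)$ with a real analytic function $k$. Thus $\Phi(\xi)=\exp(J\int_0^\xi k)$ is a rotation. ∎

Let $\hat m$ be conservative, and let $U_s$ solve (2.4) with $U_s(0)=1$ and $y_0=s$. Put
$$z(s)=U_s(1),\qquad W_s=U_s'/s.$$
These are rational in $s$ with real coefficients and regular at $0$, with $z(0)=1$ and $W_0=1$.

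**Lemma 4.4.** *If $\hat m$ is conservative, the rational function $s\mapsto W_s(0)$ is not constant.*

*Proof.* The vector $(1,\mathrm i)^\top$ is an eigenvector of every rotation. Therefore $y_1=sz(s)$ and $z(s)z(-s)=1$, first for small imaginary $s$ and then identically. In particular, $z$ is bounded at infinity.

Test the equation for $U_s$ with $U_\zeta$, and the equation for $U_\zeta$ with $U_s$. By the symmetry of $\hat m$,
$$\int_0^1U_s'U_\zeta'+s^2\hat m(U_s,U_\zeta)=s\,\big(z(s)z(\zeta)-1\big),$$
$$\int_0^1U_s'U_\zeta'+\zeta^2\hat m(U_s,U_\zeta)=\zeta\,\big(z(s)z(\zeta)-1\big).$$
Eliminating $\hat m$ gives
$$\int_0^1W_sW_\zeta=\frac{z(s)z(\zeta)-1}{s+\zeta}.$$
Let $\zeta=s\to+\infty$. The real polynomials $W_s\in\mathbb P_{p-1}$ tend to zero in $L^2(0,1)$, so $W_s(0)\to0$. But $W_0(0)=1$. ∎

### 4.3 One smooth knot opens the gap

*Proof of Theorem 4.1(a).* It is enough to refute (H). In that case $(\sigma_1-\sigma_2)^2$ is a nonzero analytic function on the connected set $\mathcal H_L$, and its zero set is relatively closed and has measure zero. Outside this set, we apply Proposition 3.2 on the middle third of the gap and rescale.

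For $r=0$, Lemma 4.3 refutes (H). So let $r\ge1$ and assume (H). Then $\hat m$ is conservative. For $\beta\in\{1,2\}$, define $\mathbf j(s)\in\mathbb C^r$ by
$$\mathbf j_k(s)=\beta^{-k}W_{\beta s}^{(k)}(0)-z(s)^{-1}W_s^{(k)}(1),\qquad0\le k\le r-1.$$
If $\mathbf j_0$ vanished identically for both values of $\beta$, then $W_{2s}(0)=W_s(0)$, and $W_s(0)$ would be constant. By Lemma 4.4, we can therefore fix $\beta$ such that
$$\mathbf j(s)=s^l\mathbf b+O(s^{l+1})\qquad\text{for some }l\ge0\text{ and }\mathbf b\in\mathbb R^r\setminus\{0\}.$$

Take the mesh of period $1$ with the elements $(-\varepsilon,0)$ and $(0,\beta\varepsilon)$, followed by $L_1$ equal elements. Let $X$ be its space of continuous antiperiodic splines. Let $Y\subset X$ consist of those that are $C^r$ at $0$. Both are mixed spaces.

The subspace $Y$ is the kernel of the vector of scaled jumps
$$\mathcal Ju=\big(\varepsilon^k[u^{(k+1)}](0)\big)_{k=0}^{r-1}.$$
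Differentiation identifies $X$ with all piecewise polynomials of degree at most $p-1$ on a period, and $\mathcal J$ involves only the two short elements. By scaling,
$$\operatorname{dist}(u,Y)\asymp\varepsilon^{1/2}|\mathcal Ju|.\tag{4.2}$$
All constants in this proof are independent of $\varepsilon$.

By Lemma 4.2, $X$ has a double top eigenvalue $\sigma=\omega^{-2}$. Let $E$ be its eigenspace. Every solution of the transfer recursion is then antiperiodic. Let $u$ be the complex solution with state $(1,\mathrm i)^\top$ at $0$. With $s=\mathrm i\omega\varepsilon$,
$$u'(t)=\begin{cases}\mathrm i\omega\,z(s)^{-1}W_s(1+t/\varepsilon),&-\varepsilon<t<0,\\ \mathrm i\omega\,W_{\beta s}(t/(\beta\varepsilon)),&0<t<\beta\varepsilon.\end{cases}$$
Thus $\mathcal Ju=\mathrm i\omega\,\mathbf j(s)$.

Write $\mathrm i^{-l-1}u=u^\sharp+\mathrm iu^\flat$ with real $u^\sharp,u^\flat\in E$. The states of these two functions are unit vectors at all knots, because $\Phi$ is a rotation. Each therefore satisfies $|v'|^2+\omega^2|v|^2=\omega^2+O(h)$ pointwise. By the Poincaré inequality for antiperiodic functions, each has norm comparable to $1$. Since $\mathbf b$ is real, (4.2) gives
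$$\operatorname{dist}(u^\sharp,Y)^2\ge c\,\varepsilon^{2l+1},\qquad\operatorname{dist}(u^\flat,Y)^2\le C\varepsilon^{2l+3}.\tag{4.3}$$

By (4.1), on $X$ we have
$$\mathcal E(v):=\sigma\|v'\|^2-m(v,v)\asymp\operatorname{dist}(v,E)^2.$$
Let $\sigma_1^Y\ge\sigma_2^Y$ be the top eigenvalues on $Y$, and let $E_Y$ be the span of their eigenfunctions. Evaluating $\mathcal E$ at the projection of $u^\flat$ onto $Y$ gives
$$\sigma-\sigma_1^Y\le C\varepsilon^{2l+3}.$$
On the other hand, $E$ and $E_Y$ have the same dimension. Hence, with maxima over unit vectors,
$$\sigma-\sigma_2^Y=\max_{v\in E_Y}\mathcal E(v)\ge c\max_{v\in E_Y}\operatorname{dist}(v,E)^2=c\max_{v\in E}\operatorname{dist}(v,E_Y)^2.$$
By (4.3), the last expression is at least $c\,\varepsilon^{2l+1}$. So $\sigma_1^Y>\sigma_2^Y$ for small $\varepsilon$, which contradicts Lemma 4.2. ∎

*Proof of Theorem 4.1(b).* A functional of norm one on the test space can be written as
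$$v\mapsto\omega(f_0,v)+(f_1,v'),\qquad\|f_0\|^2+\|f_1\|^2=1.$$
Put $e_j=\|f_0\|_{I_j}+\|f_1\|_{I_j}$ and $\xi_j=\omega h_j$. We solve the problem element by element, starting from the zero state.

On $I_j$, equation (2.4) acquires a source bounded by $Ch_j^{1/2}e_j(\|V'\|+\xi_j\|V\|)$. This source contributes $O(h_j^{1/2}e_j)$ to $U$. The choice $V=1$ shows that it contributes the same order to $y_1/\xi_j$. Since all transfer matrices are rotations, every state is bounded by $C\sum h_j^{1/2}e_j\le CT^{1/2}$.

It follows that $\|u'\|_{I_j}^2+\omega^2\|u\|_{I_j}^2\le C(\omega^2h_jT+e_j^2)$. Summation over $j$ proves the assertion. ∎

### 4.4 Graded meshes

The next statement uses only the frequencies $\omega\in\pi\mathbb N$ of the Dirichlet Laplacian on $\Omega=(0,1)$.

**Corollary 4.5.** *Assume the hypothesis of Theorem 4.1(a). Let $\varepsilon,\xi_0>0$ and $\alpha_n\to0$. There is an increasing $C^1$ bijection $G$ of $[0,1]$ with $|G'-1|\le\varepsilon$ such that, for infinitely many $n$, the mesh $t_j=G(j/n)$ satisfies*
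$$\kappa(\mathbf K)\ge\mathrm e^{\alpha_nn}\quad\text{for some }\omega\in\pi\mathbb N\text{ with }\omega h\le\xi_0.$$

*Proof.* We may assume that $\varepsilon\le1/3$ and that $\xi_0$ is small enough for (2.3). Fix $L\ge\max(L_0,8/\xi_0)$.

For each $i\ge1$, choose a nonexceptional pattern with $|Lh_j-1|\le\varepsilon/(2i)$. Let $g_i$ be the $1$-periodic cubic Hermite spline with
$$g_i(j/L)=h_1+\dots+h_j-j/L,\qquad g_i'(j/L)=0.$$
Then $|g_i'|\le\varepsilon/i$. Let $M_i$ be a multiple of $2^i$. Put $G(0)=0$ and $G(x)=x+g_i(M_ix)/M_i$ on $[2^{-i},2^{1-i}]$. This is a $C^1$ bijection with $|G'-1|\le\varepsilon$.

For $n=LM_i$, the mesh contains $2^{-i}M_i$ consecutive copies of the $i$th pattern, scaled by $\ell=1/M_i$. If $M_i$ is large, the interval of frequencies in Theorem 4.1(a) contains a multiple of $\pi$. For this frequency, $\omega h\le8/L$ and $\kappa(\mathbf K)\ge c_i\mathrm e^{c_in}$, where $c_i>0$ does not depend on any of the numbers $M_k$. It remains to choose each $M_i$ sufficiently large. ∎

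## 5 Sharp rates for the penalized scheme

We now take the form (1.2), with $1\le q\le p$ and $\delta\ge0$. When $\delta=0$ we set $q=p$.

Let $P$ be the elementwise $L^2$ projection onto polynomials of degree at most $p-1$, and define $Fw=h_j^q(Pw)^{(q-1)}$ on $I_j$. Then $m(u,v)=(u,v)-\delta(Fu',Fv')$. The inverse inequality, together with the fact that $F$ annihilates polynomials of degree less than $q-1$, gives
$$\|Fw\|_{I_j}\le Ch_j\|w\|_{I_j},\qquad\|Fw\|_{I_j}\le Ch_j^q\|w^{(q-1)}\|_{I_j}.\tag{5.1}$$

On the mesh $\mathbb Z$, the function $\Pi^\perp(t^p/p!)$ is nonzero. It is $1$-periodic, since $(t+1)^p-t^p\in S'$. Let $\delta_*=\delta_*(p,r)>0$ be its mean square. For $r=p-1$ this function is the periodic Bernoulli polynomial divided by $p!$, and $\delta_*=|B_{2p}|/(2p)!$.

### 5.1 The lower bound

**Lemma 5.1.** *Consider the mesh of period $1$ with equal steps $h_a$ on $(0,1/2)$ and equal steps $h_b$ on $(1/2,1)$, and with ratio at most $2$. Put $\delta'=\delta$ if $q<p$, and $\delta'=\delta-\delta_*$ if $q=p$. As $h\to0$,*
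$$\sigma_1-\sigma_2=2\pi^{2q-3}|\delta'|\,|h_a^{2q}-h_b^{2q}|+o(h^{2q}).$$

*Proof.* Let $A$ be the inverse of $-\mathrm d^2/\mathrm dt^2$ on antiperiodic functions, and let $E=\operatorname{span}\{\cos\pi t,\sin\pi t\}$. The form $B(w)=\pi^{-2}\|w\|^2-(Aw,w)$ is nonnegative, has kernel $E$, and is comparable to $\operatorname{dist}(w,E)^2$. With $w=u'$, the numbers $\pi^{-2}-\sigma_1$ and $\pi^{-2}-\sigma_2$ are the lowest eigenvalues of
$$\mathcal Q(w)=B(w)+\delta\|Fw\|^2$$
on the antiperiodic elements of $S'$.

*Step 1.* We show that these numbers agree, up to $O(h^{2q+1})$, with the eigenvalues of
$$\mathcal Q_0(e)=\pi^{-2}\|\Pi^\perp e\|^2+\delta\|Fe\|^2\qquad(e\in E).$$
For unit vectors $e\in E$, Lemma 2.1 and (5.1) give $\mathcal Q_0(e)=O(h^{2q})$ and $\|\Pi e\|^2=1-O(h^{2p})$. Since $B(\Pi e)=B(\Pi^\perp e)$, they also give $\mathcal Q(\Pi e)\le\mathcal Q_0(e)+O(h^{2q+1})$. The min–max principle yields one inequality.

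For the other, let $w$ be a unit vector in the span of the two lowest eigenfunctions. Write $w=e+y$ with $e\in E$ and $y\perp E$. Then $\|y\|=O(h^q)$ and $\Pi^\perp y=-\Pi^\perp e$. Since $\|\Pi^\perp A\|\le Ch$,
$$B(w)=B(y)\ge B(\Pi y)+\pi^{-2}\|\Pi^\perp e\|^2-Ch\|y\|^2.$$
Moreover, $\|Fy\|=O(h^{q+1})$. Hence $\mathcal Q(w)\ge\mathcal Q_0(e)-O(h^{2q+1})$. The map $w\mapsto e$ is a bijection onto $E$ that preserves norms up to a factor $1+O(h^{2q})$. This proves the reverse inequality.

*Step 2.* Let $h(t)$ be the local step. For unit vectors $e\in E$, we claim that
$$\|Fe\|^2=\int_0^1h(t)^{2q}|e^{(q-1)}|^2+o(h^{2q}),\qquad\|\Pi^\perp e\|^2=\delta_*\int_0^1h(t)^{2p}|e^{(p)}|^2+o(h^{2p}).\tag{5.2}$$
The first formula follows from $(e-Pe)^{(q-1)}=O(h)$. The second is a variant of a formula of Barrow and Smith [1], which we prove directly.

Let $I$ be an element with left endpoint $t_*$, and let $\varrho=\exp(-c_0|t-t_*|/h)$. Lemma 2.1 gives $\|\Pi^\perp e\|_I^2\le Ch^{2p+1}$. So the elements within distance $h^{1/2}$ of a change of step contribute $O(h^{2p+1/2})$.

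For the other elements, replace $e$ by its Taylor polynomial of degree $p$ at $t_*$. By Lemma 2.1, this changes $\Pi^\perp e$ by $O(h^{p+3/2})$ in $L^2(I)$. Only the leading monomial survives the application of $\Pi^\perp$.

After rescaling, we must compute $\Pi^\perp(t^p/p!)$ on $(0,1)$ for a mesh that agrees with $\mathbb Z$ on $[-R,R]$, where $R\to\infty$. Take the projection of $t^p/p!$ for the mesh $\mathbb Z$, and delete all B-splines not supported in $(-R,R)$. The result $w_R$ belongs to the present space $S'$. The products $(t^p/p!-w_R,N_i)$ vanish for $|s_i|<R/2$ and grow at most polynomially in $|s_i|$. By the first estimate of Lemma 2.1, $\Pi(t^p/p!)-w_R\to0$ in $L^2(0,1)$. Thus
$$\|\Pi^\perp e\|_I^2=|I|^{2p+1}\big(\delta_*|e^{(p)}(t_*)|^2+o(1)\big)$$
uniformly over these elements, and summation proves (5.2).

*Step 3.* The unit vectors of $E$ are $e=\sqrt2\cos(\pi t+\phi)$, and
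$$|e^{(k)}|^2=\pi^{2k}\big(1+(-1)^k\cos(2\pi t+2\phi)\big).$$
By (5.2), up to a term independent of $\phi$ and an error $o(h^{2q})$, the value $\mathcal Q_0(e)$ equals
$$(-1)^q\pi^{2q-3}\delta'\,(h_a^{2q}-h_b^{2q})\sin2\phi.$$
The difference between its maximum and its minimum gives the result. ∎

**Theorem 5.2.** *Suppose $(q,\delta)\ne(p,\delta_*)$, and let $0<\varepsilon\le1$. There is $c=c(p,r,q,\delta,\varepsilon)>0$ with the following property. Whenever $\omega H\le c$ and $\omega T\ge1$, some mesh of $[0,T]$ with all steps in $[H/(1+\varepsilon),H]$ satisfies*
$$\Gamma(\mathcal T,\omega)\ge c\exp\big(c\,\omega T(\omega H)^{2q}\big).$$

*Proof.* In Lemma 5.1, take
$$\frac1{2h_a}=\Big\lceil\frac{(1+\varepsilon/4)\pi}{2\omega H}\Big\rceil,\qquad\frac1{2h_b}=\Big\lceil\frac{(1+\varepsilon/2)\pi}{2\omega H}\Big\rceil.$$
For small $\omega H$, we obtain $\lambda_+-\lambda_-\ge c(\omega H)^{2q}$. Define $\ell$ by $(\omega\ell)^2=(\lambda_-+\lambda_+)/2$. Then $\omega\ell\to\pi$ as $\omega H\to0$, so $\ell h_a$ and $\ell h_b$ lie in the required interval.

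Use $M=\max(0,\lfloor T/\ell\rfloor-1)$ periods of length $\ell$. The remaining interval has length at least $1/\omega$ and can be filled with equal admissible steps. Since $M\ge\omega T/4-2$, the assertion follows from Proposition 3.2 with $Q=2$. ∎

The exception cannot be dropped in general. For $p=1$, the value $\delta_*=1/12$ gives the conservative scheme of [14]. When $r\ge1$, Theorem 4.1 shows that $\delta=\delta_*$ is unstable as well, although it does not give the rate.

### 5.2 The upper bound

**Theorem 5.3.** *For the form (1.2) with $\delta\ge0$, every mesh with $\omega h\le c$ satisfies*
$$\Gamma(\mathcal T,\omega)\le C(1+\omega T)\exp\big(C\,\omega T(\omega h)^{2q}\big).$$
*No bound on the mesh ratio is required.*

*Proof.* We pass to an equation for the residual, in the spirit of Kozak's formula for projection methods; see [3].

Let $u\in S$ with $u(0)=0$. Represent $a(u,\cdot)$ on the test space as $\omega(f_0,v)+(f_1,v')$, where $N=(\|f_0\|^2+\|f_1\|^2)^{1/2}$ is the norm of this functional. We must bound $\|u\|_\omega$ in terms of $N$. Put
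$$w=u',\qquad\xi=\omega h,\qquad\mathcal Vy(t)=\int_0^ty,\qquad F_\omega=\sqrt\delta\,\omega F,\qquad Zy=(\Pi^\perp y,F_\omega y).$$
Since $u=\mathcal Vw$ and $v=-\mathcal V^*v'$, the function
$$g_1=(I+\omega^2\mathcal V^2+F_\omega^*F_\omega)w-\omega\mathcal Vf_0+f_1$$
is orthogonal to $S'$. With $g_2=-F_\omega w$ and $g=(g_1,g_2)$, this reads
$$(I+\omega^2\mathcal V^2)w=\omega\mathcal Vf_0-f_1+Z^*g.$$
Let $R_s$ and $R_c$ be the Volterra convolutions with $\omega\sin\omega t$ and $\omega\cos\omega t$. Solving the last equation gives
$$w=R_cf_0+(I-R_s)(Z^*g-f_1),\qquad\omega u=R_sf_0+R_c(Z^*g-f_1).\tag{5.3}$$

From now on, $\|\cdot\|$ denotes the $L^2$ norm with weight $\mathrm e^{-\gamma t}$, or the associated operator norm, where $0<\gamma h\le c_0$. Put $\Lambda=\min(\omega T,\omega/\gamma)$, so that $\|R_s\|,\|R_c\|\le\Lambda$. By Lemma 2.1 and (5.1),
$$\|Z\|\le C,\qquad\|F_\omega\|\le C\xi,\qquad\|Zy\|\le Ch^q\big(\|y^{(q)}\|+\omega\|y^{(q-1)}\|\big).\tag{5.4}$$
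These estimates also hold for the reciprocal weight, so we may use their duals.

Let $R$ be $R_s$ or $R_c$, and let $0<\eta<1$. A smooth cutoff splits its kernel into two parts. The first is supported in $[0,\eta/\omega]$ and has $L^1$ norm at most $\eta$. The second, $k$, vanishes near $0$ and satisfies $|k^{(i)}|\le C_\eta\omega^{i+1}$ for $i\le2q$. Convolution with $k^{(i)}$ therefore has norm at most $C_\eta\omega^i\Lambda$.

For the second part, apply the last estimate in (5.4) on the left, its dual on the right, or both. All derivatives fall on $k$, and there are no boundary terms. This yields
$$\|ZR\|+\|RZ^*\|\le C_\eta(1+\xi^q\Lambda),\qquad\|ZRZ^*\|\le C\eta+C_\eta\xi^{2q}\Lambda.\tag{5.5}$$

Apply $Z$ to the first identity in (5.3). We have $Zw=(0,-g_2)$ and $\|ZZ^*g-(g_1,0)\|\le C\xi\|g\|$. Therefore
$$\|g\|\le\big(C\xi+C\eta+C_\eta\xi^{2q}\Lambda\big)\|g\|+C_\eta(1+\xi^q\Lambda)N.$$
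First fix $\eta$ small. Next take $\gamma=C_1\omega\xi^{2q}$ with $C_1$ large, so that $\xi^{2q}\Lambda\le1/C_1$. Finally require $\xi$ to be small, which also ensures $\gamma h\le c_0$. The first term on the right can then be absorbed, and $\|g\|\le C(1+\xi^q\Lambda)N$.

By (5.3) and (5.5),
$$\|w\|+\omega\|u\|\le C\big(1+\Lambda+\xi^{2q}\Lambda^2\big)N\le C(1+\omega T)N.$$
Removing the weight costs the factor $\mathrm e^{\gamma T}$. ∎

**Remark 5.4.** Let $\omega h$ be small and $(q,\delta)\ne(p,\delta_*)$. By Theorems 5.2 and 5.3, $\Gamma$ is polynomially bounded in $\omega T$, uniformly over all meshes with steps at most $h$, exactly when
$$\omega T(\omega h)^{2q}=O\big(\log(2+\omega T)\big).$$
The same is true if only meshes of ratio at most $1+\varepsilon$ are allowed. For $q=p$, the left side is the quantity that governs the pollution effect for the Helmholtz equation [10].

If $T$ is fixed and all frequencies up to order $1/h_{\boldsymbol x}$ are to be covered, the condition becomes
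$$h_t\lesssim h_{\boldsymbol x}^{1+1/(2q)},$$
up to a logarithmic factor. This applies to the choice $\delta=10^{-p}$ of [9], since $|B_{2p}|/(2p)!<10^{-p}$. For $(p,r)=(3,1)$, the penalty of [2] with $\delta=17/1680$ requires $h_t\lesssim h_{\boldsymbol x}^{5/4}$, whereas the unpenalized method requires only $h_t\lesssim h_{\boldsymbol x}^{7/6}$.

## 6 Conclusions

The results limit how far the stability theory for uniform meshes can be extended.

- Among symmetric elementwise mass forms that are exact on constants, stability on all nearly uniform meshes, even under an arbitrarily strict CFL condition, holds only for continuous elements with a conservative form.
- For derivative penalties with $(q,\delta)\ne(p,\delta_*)$ and small $\omega h$, the worst-case growth is governed by $\omega T(\omega h)^{2q}$.

Several questions remain open. The grading in Corollary 4.5 has an oscillating derivative, and our results do not exclude stability for a fixed smooth grading. It would be useful to know the exact smoothness that is needed. We have also not determined the rate at $\delta=\delta_*$ for $q=p\ge2$. Finally, the barrier does not cover nonsymmetric terms, jump penalties, or modifications that couple several elements. Whether a symmetric stabilization with a wider but fixed stencil can be stable on all meshes when $r\ge1$ is not decided here.

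## References

1. D. L. Barrow and P. W. Smith. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.*, 36:293–304, 1978.
2. M. Bogoya, A. Böttcher, M. Ferrari, S. M. Grudsky, and S. Serra-Capizzano. Condition numbers of block Toeplitz matrices and stability of space-time IgA approximations for the wave and Schrödinger equations. arXiv:2608.24151, 2026.
3. A. Böttcher and B. Silbermann. *Analysis of Toeplitz operators*. Springer, second edition, 2006.
4. J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.
5. S. Demko. Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.*, 14:616–619, 1977.
6. M. Ferrari and S. Fraschini. Stability of conforming space–time isogeometric methods for the wave equation. *Math. Comp.*, 95:683–719, 2026.
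7. M. Ferrari, I. Perugia, and E. Zampa. Stability, convergence, and geometric properties of second-order-in-time space-time discretizations for linear and semilinear wave equations. arXiv:2601.03160, 2026.
8. J. Frank and S. Reich. On spurious reflections, nonuniform grids and finite difference discretizations of wave equations. CWI report, Amsterdam, 2004.
9. S. Fraschini, G. Loli, A. Moiola, and G. Sangalli. An unconditionally stable space–time isogeometric method for the acoustic wave equation. *Comput. Math. Appl.*, 169:205–222, 2024.
10. F. Ihlenburg and I. Babuška. Finite element solution of the Helmholtz equation with high wave number. Part II: The $h$-$p$ version of the FEM. *SIAM J. Numer. Anal.*, 34:315–358, 1997.
11. R. Piché. On the parametric instability caused by step size variation in Runge–Kutta–Nyström methods. Mathematics Report 73, Tampere University of Technology, 1998.
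12. L. L. Schumaker. *Spline functions: basic theory*. Cambridge University Press, third edition, 2007.
13. R. D. Skeel. Variable step size destabilizes the Störmer/leapfrog/Verlet method. *BIT*, 33:172–175, 1993.
14. O. Steinbach and M. Zank. A stabilized space-time finite element method for the wave equation. In volume 128 of *Lect. Notes Comput. Sci. Eng.*, Springer, 2019.
15. M. Zank. Higher-order space-time continuous Galerkin methods for the wave equation. In *14th WCCM–ECCOMAS Congress*, 2021.
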